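# A Dichotomy for Empirical Processes and the Blockwise Bootstrap under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We attach to a class of sets a combinatorial parameter, its splitting dimension, and prove a dichotomy for countable classes. If the dimension is finite, every strongly mixing sequence obeys the uniform law of large numbers. Under polynomial mixing, with an exponent depending on the class, the rate is $n^{-1/2}$. For stationary sequences, the empirical process and its blockwise bootstrap with suitable block lengths then approach the same Gaussian process at a polynomial rate, whatever the marginal law. If the dimension is infinite, no positive mixing rate gives these conclusions. The uniform law fails for some nonstationary sequence, and over stationary sequences the worst bounded Lipschitz error of the bootstrap is at least of order $1/\log n$, for every block length. Semialgebraic classes of bounded complexity and classes of finite Littlestone dimension are of the first kind. Some Vapnik–Chervonenkis classes are of the second.

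*Key words and phrases.* Bootstrap, empirical processes, strong mixing, Vapnik–Chervonenkis classes, expanders.

## 1. Introduction

For independent observations, it is known which classes of sets have a distribution-free theory. A countable class of finite Vapnik–Chervonenkis (VC) dimension satisfies the uniform law of large numbers, the uniform central limit theorem and the bootstrap central limit theorem. For any other class, the uniform law has no distribution-free rate [Vapnik and Chervonenkis (1971), Dudley (1978), Giné and Zinn (1990)].

The blockwise bootstrap of Künsch (1989) and Liu and Singh (1992) was designed for dependent observations of unknown structure. Naik-Nimbalkar and Rajarshi (1994) justified it for the class of half-lines, under strong mixing at a polynomial rate. Bühlmann (1994) treated orthants, and Peligrad (1998) weakened the mixing condition. Under the stronger assumption of absolute regularity, coupling extends much of the independent theory, including the results for VC classes [Arcones and Yu (1994), Doukhan, Massart and Rio (1995), Radulović (1996)].

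That coupling is unavailable under strong mixing. The general theorems instead bound bracketing numbers under the marginal law; see Andrews and Pollard (1994), Ben Hariz (2005), Scholze and Steland (2024) and Dedecker, Kroll, Merlevède and Wendler (2026). These conditions are sufficient only, and they can fail for a class as simple as the lines of finite planes (Remark 4.1). Adams and Nobel (2010) proved the uniform law for countable VC classes and all stationary ergodic sequences, but without a rate. We know of no earlier characterization of the classes that have a distribution-free theory under strong mixing.

In this paper we give one. We start from an observation in the proof of Lemma 4.3 of Naik-Nimbalkar and Rajarshi (1994): the bootstrap process cannot distinguish two sets that contain the same observations. It is therefore in error whenever two sets that are almost equal in probability differ substantially on the sample. We isolate the finite configurations responsible for this. Excluding them at one fixed size and one fixed accuracy yields the limit theorems, under a sufficiently fast polynomial mixing rate. If they cannot be excluded, no positive mixing rate removes their effect. In particular, the worst error of the bootstrap over stationary sequences is either polynomially small under some polynomial mixing rate, or at least of order $1/\log n$ under every rate.

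The main tool is a conditioning lemma that restores strong mixing inside a rare event. It is related to the entropy arguments of Tao (2006) and Raghavendra and Tan (2012), with the added difficulty that all divisions into past and future must be repaired at once. For the converse, we embed an arbitrary finite configuration in a stationary sequence with arbitrarily fast mixing.

Section 2 states the results. Section 3 contains the conditioning lemma and the other preliminaries, and Section 4 the proofs.

## 2. Assumptions and main results

Let $\{X_t,\,t\ge1\}$ take values in a measurable space $\mathcal X$. Stationarity is assumed only where stated. Put

$$\alpha(\mathcal G,\mathcal H)=\sup_{G\in\mathcal G,\,H\in\mathcal H}|P(G\cap H)-P(G)P(H)|,$$

$$\alpha(t)=\sup_s\alpha\big(\sigma(X_i,\,i\le s),\sigma(X_i,\,i\ge s+t)\big).$$

The sequence is strongly mixing if $\alpha(t)\to0$. A *rate* is a summable sequence of positive numbers $r(t)$. Let $\mathcal M(r)$ denote the stationary sequences with $\alpha(t)\le r(t)$ for all $t\ge1$.

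For a countable class $\mathcal C$ of measurable sets, write $\|z\|=\sup_{C\in\mathcal C}|z(C)|$ and

$$Z_n(C)=n^{-1/2}\sum_{t=1}^n\big(1_C(X_t)-P[X_t\in C]\big).$$

For a stationary sequence with summable coefficients, let $\Gamma_n$ be the covariance kernel of $Z_n$. Let $Z$ be the centered Gaussian process with kernel $\Gamma=\lim\Gamma_n$.

The bootstrap with block length $\ell$ draws $b=\lfloor n/\ell\rfloor$ independent indices $S_i$, uniformly from $\{0,\dots,n-\ell\}$, and forms

$$P_n^*(C)=\frac1{b\ell}\sum_{i=1}^b\sum_{j=1}^{\ell}1_C(X_{S_i+j}),\qquad Z^*_{n,\ell}=\sqrt{b\ell}\,(P_n^*-E^*P_n^*).$$

Here $E^*$ is expectation given the data. We compare processes by the bounded Lipschitz distance

$$d(U,V)=\sup_h|Eh(U)-Eh(V)|.$$

The supremum is over $[0,1]$-valued functions of finitely many coordinates with $|h(x)-h(y)|\le\|x-y\|$. For $Z^*_{n,\ell}$ the conditional law is used.

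**DEFINITION 2.1.** A $(k,\delta)$*-design* for $\mathcal C$ consists of random points $Y_1,\dots,Y_k\in\mathcal X$ and random sets $C,D\in\mathcal C$, all taking finitely many values, such that:

(i) $\alpha\big(\sigma(Y_1,\dots,Y_s),\sigma(Y_{s+1},\dots,Y_k)\big)\le\delta$ for $1\le s<k$;

(ii) $Y_i\in C\setminus D$ for all $i$;

(iii) $\mu_i(C\triangle D)\le\delta$ for all $i$ and all values of $(C,D)$, where $\mu_i$ is the law of $Y_i$.

The *splitting dimension* $\operatorname{sd}(\mathcal C)$ is the supremum of the $k$ for which $(k,\delta)$-designs exist for every $\delta>0$ (zero if there are none).

Thus a design is a finite weighted hypergraph, each edge of which lies in the difference of two nearly equal sets. Condition (i) is a cut-norm version of the expansion property called splittability [Jeronimo, Srivastava and Tulsiani (2021)]. The definition does not require $\mathcal C$ to be countable.

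If $\mathcal C$ shatters a finite set of at least $k/\delta$ points, independent uniform draws from that set give a $(k,\delta)$-design. Hence finite splitting dimension implies finite VC dimension.

**THEOREM 2.1.** *Let $\mathcal C$ be countable with $\operatorname{sd}(\mathcal C)<\infty$, and let $0<\eta<1$. There are $a<\infty$ and $\gamma>0$, depending only on $\mathcal C$ and $\eta$, with the following property. If $\alpha(t)\le Bt^{-a}$ for all $t$, then, for all $n$ and a constant $c=c(\mathcal C,\eta,B)$:*

(a) $E\|Z_n\|\le c$.

(b) *If the sequence is stationary, then $d(Z_n,Z)\le cn^{-\gamma}$ and, with probability at least $1-cn^{-2}$,*

$$d(Z^*_{n,\ell},Z)\le c\,\ell^{-\gamma}\qquad\text{for all }1\le\ell\le n^{1-\eta}.$$

*In the stationary case, $Z_n\Rightarrow Z$ in $\ell^\infty(\mathcal C)$. Also $Z^*_{n,\ell}\Rightarrow Z$ conditionally, almost surely, for any block lengths, possibly chosen from the data, with $\ell\to\infty$ and $\ell\le n^{1-\eta}$.*

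**THEOREM 2.2.** *Let $\mathcal C$ be countable with $\operatorname{sd}(\mathcal C)=\infty$, and let $r$ be any rate.*

(a) *There are a sequence, not necessarily stationary, with $\alpha\le r$ and integers $n_j\to\infty$ such that $\liminf_j n_j^{-1/2}\|Z_{n_j}\|\ge\frac12$ almost surely.*

(b) *For all $n$ above an absolute constant and every choice of $\ell$,*

$$\sup_{\mathcal M(r)}E\,d(Z^*_{n,\ell},Z_n)\ge\frac1{25\log n},\qquad \sup_{\mathcal M(r)}d(Z_n,Z)\ge\frac1{25\log n}.$$

The first bound in (b) holds for every resampled process that takes equal values on sets containing the same observations. It therefore covers data-driven block lengths, subsampling and multiplier methods as well.

Together the two theorems give the characterization.

**COROLLARY 2.1.** *For a countable class $\mathcal C$, the following are equivalent.*

(a) $\operatorname{sd}(\mathcal C)<\infty$.

(b) *For every strongly mixing sequence, $n^{-1/2}\|Z_n\|\to0$ in probability.*

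(c) *For some rate $r$, the same holds for every sequence with $\alpha\le r$.*

(d) *For some rate $r$, $\sup_{\mathcal M(r)}d(Z_n,Z)=o(1/\log n)$.*

(e) *For some rate $r$ and some block lengths, $\sup_{\mathcal M(r)}E\,d(Z^*_{n,\ell},Z_n)=o(1/\log n)$.*

(f) *For some $a>1$ and $\gamma>0$, both suprema are $O(n^{-\gamma})$ when $r(t)=t^{-a}$ and $\ell=\lfloor n^{1/3}\rfloor$.*

The last result places familiar classes on either side of the dichotomy. A *chain of length $m$* consists of points $y_1,\dots,y_m$ and sets $C_0,\dots,C_m$ of the class such that $y_i\in C_j$ exactly when $i\le j$. Having chains of bounded length is equivalent to having finite Littlestone dimension; see Alon, Livni, Malliaris and Moran (2019).

**THEOREM 2.3.**

(a) *The half-spaces of $\mathbb R^\nu$ have finite splitting dimension.*

(b) *So does every class whose chains have bounded length.*

(c) *Finiteness is preserved by passing to subclasses, complements, preimages under a fixed map, and the class of intersections $\{C\cap D:C\in\mathcal C,D\in\mathcal D\}$. In particular, it holds for the sets defined by a fixed Boolean formula in polynomial inequalities of bounded degree on $\mathbb R^\nu$.*

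(d) *There is a countable class $\mathcal T$ with $\operatorname{sd}(\mathcal T)<\infty$ such that, for each $m\ge8$, some countable class $\mathcal E_m$ has these properties: its splitting dimension is infinite, its VC dimension is at most 2, and any $m$ of its sets are mapped to members of $\mathcal T$ by an injection defined on their union.*

By (d), finiteness of the splitting dimension cannot be expressed as the omission of a finite pattern of points and sets, as it can for the VC and Littlestone dimensions.

## 3. Preliminaries

The letter $c$ denotes constants that may vary. For bounded $U$ and $V$, measurable for $\mathcal G$ and $\mathcal H$ respectively,

$$|\operatorname{Cov}(U,V)|\le4\alpha(\mathcal G,\mathcal H)\|U\|_\infty\|V\|_\infty. \tag{3.1}$$

The factor 4 can be dropped when $U,V\ge0$. If the $\sigma$-fields $\mathcal G_i\vee\mathcal H_i$ are independent, then [Bradley (2005), Theorem 5.1]

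$$\alpha\Big(\bigvee_i\mathcal G_i,\bigvee_i\mathcal H_i\Big)\le\sum_i\alpha(\mathcal G_i,\mathcal H_i). \tag{3.2}$$

The first lemma is a standard moment bound, proved as in Doukhan and Louhichi (1999).

**LEMMA 3.1.** *Let $m\ge4$ be even. Let $\xi_1,\dots,\xi_n$ be centered, with $|\xi_i|\le2$ and mixing coefficients at most $Bt^{-m-2}$. Put $\varepsilon=n^{-1}\sum E|\xi_i|$. Then, with $c=c(m,B)$,*

$$\sum_{i,j}|E\xi_i\xi_j|\le cn\varepsilon^{1/2},\qquad\Big\|n^{-1/2}\sum_i\xi_i\Big\|_m\le c(\varepsilon^{1/4}+n^{-1/6}).$$

PROOF. We have $|E\xi_i\xi_{i+t}|\le c\min\{E|\xi_i|,\alpha(t)\}\le c\{\alpha(t)E|\xi_i|\}^{1/2}$, with $\alpha(0)=1$. Summation and Jensen's inequality give the first bound.

Let $A_q=\sum_{t_1\le\dots\le t_q}|E\xi_{t_1}\cdots\xi_{t_q}|$. At most $cn(t+1)^{q-2}$ tuples have largest gap $t$. Splitting each tuple at its largest gap and using (3.1), we get

$$A_q\le\sum_{s=2}^{q-2}A_sA_{q-s}+cn,\qquad3\le q\le m.$$

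Put $\sigma^2=n\varepsilon^{1/2}+n^{2/3}$. Then $A_2\le c\sigma^2$, and $n\le\sigma^q$ for $q\ge3$. Induction gives $A_m\le c\sigma^m$, and $E(\sum\xi_i)^m\le m!A_m$. □

Conditioning on a rare event can destroy mixing. The next lemma shows that further conditioning restores it, at a polynomial cost in probability.

**LEMMA 3.2.** *For $k\ge2$ and $0<\delta<1$ there is $A=A(k,\delta)$ with the following property. Let $0<\pi\le\frac12$. Let $W_1,\dots,W_k$ be random elements, and put $\mathcal G_s=\sigma(W_i,\,i\le s)$ and $\mathcal H_s=\sigma(W_i,\,i>s)$. Suppose that*

$$\alpha(\mathcal G_s,\mathcal H_s)\le\pi^A,\qquad1\le s<k.$$

*Then every event $F_0$ with $P(F_0)\ge\pi$ contains an event $F$ with $P(F)\ge\pi^A$ such that, under $P(\cdot\mid F)$, all these coefficients are at most $\delta$.*

PROOF. Put

$$\lambda=1+\delta^{-2},\quad\Lambda=\sum_{s=0}^{k-1}\lambda^s,\quad\theta=1/\Lambda,\quad L=\log(1/\pi),\quad A=4\Lambda\log\Lambda.$$

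We proceed in steps. A state after $t$ steps consists of an event $F\subset F_0$ of positive probability and simple functions $u_s,v_s$, $1\le s<k$. These are measurable for $\mathcal G_s$ and $\mathcal H_s$ respectively, are almost surely positive on $F$, and satisfy

$$0\le u_s,v_s\le\theta^{-t},\qquad Eu_s\le1,\qquad Ev_s\le1.$$

Define the potential $\Phi$ of the state by

$$\Delta_0=-\log P(F),\qquad\Delta_s=\Delta_0-E[\log(u_sv_s)\mid F],\qquad\Phi=\sum_{s=0}^{k-1}\lambda^s\Delta_s.$$

Initially $F=F_0$ and $u_s=v_s=1$, so $\Phi\le\Lambda L$.

*One step.* Let $Q=P(\cdot\mid F)$. If all coefficients under $Q$ are at most $\delta$, stop. Otherwise there are $s$, $G_1\in\mathcal G_s$ and $H_1\in\mathcal H_s$ with

$$|Q(G_1\cap H_1)-Q(G_1)Q(H_1)|>\delta.$$

Let $G_2,H_2$ be the complements, $q_i=Q(G_i)$ and $q_{j|i}=Q(H_j\mid G_i)$. By Pinsker's inequality, the mutual information $I$ of the two partitions under $Q$ is at least $8\delta^2$.

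For $i=1,2$, define a new state by $F^i=F\cap G_i$ and

$$u_p^i=\frac{u_p1_{G_i}}{E[u_p1_{G_i}]+\theta}\quad(s\le p<k),\qquad v_s^i=v_s\sum_{j=1}^2\frac{q_{j|i}1_{H_j}}{E[v_s1_{H_j}]+\theta}.$$

The other functions are unchanged. Both are valid states after $t+1$ steps, because $G_i\in\mathcal G_p$ for $p\ge s$.

Average the change in each $\Delta_p$ over the two states, with weights $q_i$. For $p<s$ the average is $-\sum q_i\log q_i\le1$. For $p>s$, by Jensen's inequality, it is

$$\sum_iq_i\log\frac{E[u_p1_{G_i}]+\theta}{q_i}\le\log(1+2\theta)\le2\theta.$$

For $p=s$ it is the same expression plus

$$\sum_{i,j}q_iq_{j|i}\log\frac{E[v_s1_{H_j}]+\theta}{q_{j|i}}=\sum_jQ(H_j)\log\frac{E[v_s1_{H_j}]+\theta}{Q(H_j)}-I\le2\theta-8\delta^2.$$

Since $\sum_{p<s}\lambda^p\le\delta^2\lambda^s$ and $\delta^2\lambda^s\ge1$, the average change in $\Phi$ is at most

$$\delta^2\lambda^s+4\theta\Lambda-8\delta^2\lambda^s\le-3.$$

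Move to a state in which $\Phi$ has fallen by at least 3.

*Termination.* Let $t_0=\lceil\Lambda L\rceil$. As $\Lambda L\ge2$, we have $2t_0+1\le4\Lambda L$, and hence $\pi^A=\theta^{4\Lambda L}\le\theta^{2t_0+1}$. After $t\le t_0$ steps, Jensen's inequality and (3.1) give, for $s\ge1$,

$$\Delta_s\ge-\log E[u_sv_s1_F]\ge-\log(1+\pi^A\theta^{-2t})\ge-\theta.$$

Therefore

$$0\le\Delta_0\le\Phi+1\le\Lambda L-3t+1.$$

This is impossible for $t=t_0$, so the procedure stops earlier. If it stops at once, $P(F)\ge\pi$. Otherwise $\Delta_0\le\Lambda L$. In both cases $P(F)\ge\pi^\Lambda\ge\pi^A$. □

For the rest of this section, let $\mathcal C$ be countable with $\operatorname{sd}(\mathcal C)<\infty$. Fix $k\ge2$ and $\delta\in(0,1)$ for which there is no $(k,\delta)$-design, and put $K=A(k+2)+2$. Let $\mu$ be the average of the laws of $X_1,\dots,X_n$.

**THEOREM 3.1.** *Suppose that $\alpha(t)\le Bt^{-4K}$, and let $n\ge\max\{2/\delta,\sqrt B\}$. With probability at least $1-n^{-2}$, all $C,D\in\mathcal C$ with $\mu(C\triangle D)\le2n^{-K}$ satisfy*

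$$\#\{t\le n:X_t\in C\triangle D\}\le2k\lceil n^{1/4}\rceil.$$

PROOF. Call such a pair close. Put $g=\lceil n^{1/4}\rceil$ and $\pi=n^{-k-2}$, so that $\alpha(g)\le n^{2-K}=\pi^A$. Fix times $t_1<\dots<t_k\le n$ with gaps at least $g$. We claim that

$$P\big[X_{t_1},\dots,X_{t_k}\in C\setminus D\text{ for some close pair }(C,D)\big]\le\pi. \tag{3.3}$$

Otherwise the event $F_0$ obtained by restricting to a suitable finite list of close pairs has probability above $\pi$. Take $F\subset F_0$ from Lemma 3.2, with $W_i=X_{t_i}$. For every close pair,

$$P[X_{t_i}\in C\triangle D\mid F]\le\pi^{-A}\,n\,\mu(C\triangle D)\le2/n\le\delta.$$

On $F$, let $(C,D)$ be the first pair in the list that witnesses $F_0$. Choose one point in each atom of the finite algebra generated by the list, and let $Y_i$ be the point in the atom of $X_{t_i}$. Under $P(\cdot\mid F)$ this is a $(k,\delta)$-design, a contradiction.

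Sum (3.3) over the at most $n^k$ choices of times. Any set of more than $(k-1)g$ integers contains $k$ with gaps at least $g$. So, with probability at least $1-n^{-2}$, each of $C\setminus D$ and $D\setminus C$ contains at most $(k-1)g$ observations, for all close pairs. □

Since $\mathcal C$ is a VC class, it has polynomial covering numbers, uniformly in the measure [Dudley (1978)]. Thus there is $v=v(\mathcal C)\ge1$ such that, for $j\ge0$, some $\mathcal N_j\subset\mathcal C$ of size at most $2^{vj}$ contains, for each $C\in\mathcal C$, a set $C_j$ with $\mu(C\triangle C_j)\le2^{-j}$. Fix

$$J=\lfloor K\log_2n\rfloor,\qquad\kappa=\frac{\eta}{32K},\qquad m\ge\frac{2v}\kappa\ \text{ even},\qquad a=m+2. \tag{3.4}$$

Note that $a>4K$ and $2^{-J}\le2n^{-K}$.

For a stationary sequence, put $T_u(C)=\ell^{-1/2}\sum_{t=u+1}^{u+\ell}(1_C(X_t)-\mu(C))$, and let $\bar T$ be the average of $T_u$ over $0\le u\le n-\ell$. Then

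$$Z^*_{n,\ell}=b^{-1/2}\sum_{i=1}^b(T_{S_i}-\bar T). \tag{3.5}$$

Let $\Gamma^*_\ell$ be its conditional covariance kernel. The next lemma plays the role of Corollary 3.2 of Naik-Nimbalkar and Rajarshi (1994).

**LEMMA 3.3.** *Let the sequence be stationary with $\alpha(t)\le Bt^{-a}$, and put $\tau=n^{\eta/8}$. With probability at least $1-cn^{-2}$, for all $\ell\le n^{1-\eta}$ and all $C,D\in\bigcup_{j\le J}\mathcal N_j$,*

$$\max_u|T_u(C)|\le\tau,\qquad|\Gamma^*_\ell(C,D)-\Gamma_\ell(C,D)|\le c/\tau.$$

PROOF. We may take $n$ large. Fix $\ell$, $C$ and $D$. Lemma 3.1 gives $\|T_u(C)\|_m\le c$, so the first inequality fails with probability at most $cn\tau^{-m}$.

Let $T'_u=T_u1\{|T_u|\le\tau\}$, and let $V_u$ be either $T'_u(C)$ or $T'_u(C)T'_u(D)$. By the moment bound, the truncation changes the mean by at most $c/\tau$. Along a residue class modulo $\ell$, the $V_u$ depend on consecutive disjoint blocks, so their mixing coefficients are at most $Bt^{-a}$. Each class has at least $n^\eta/2$ terms, and $|V_u|\le\tau^2$.

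By Lemma 3.1, the average of $V_u-EV_u$ over each class, and hence over all $u$, has $L^m$ norm at most $c\tau^2n^{-\eta/2}=c\tau^{-2}$. It exceeds $1/\tau$ in absolute value with probability at most $c\tau^{-m}$. Outside these events, $\bar T(C)$ and $\bar T(D)$ are $O(1/\tau)$, and the average of $T_u(C)T_u(D)$ is $\Gamma_\ell(C,D)+O(1/\tau)$.

The total exceptional probability is at most $cn^{2Kv+2}\tau^{-m}$. This is at most $cn^{-2}$, since $\tau^m\ge n^{8Kv}$. □

## 4. Proofs of the main results

In the first two lemmas, the assumptions of Theorem 2.1 hold, with $a$ as in (3.4), and $n$ is large. Statements about $Z$ and $Z^*=Z^*_{n,\ell}$ assume stationarity. Those about $Z^*$ hold for all $\ell\le n^{1-\eta}$ on the intersection of the events in Theorem 3.1 and Lemma 3.3.

**LEMMA 4.1.** *For $0\le j\le J$ and $U=Z_n$, $Z$ or $Z^*$,*

$$E\sup_{C\in\mathcal C}|U(C)-U(C_j)|\le c\,2^{-\kappa j},$$

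*with $E^*$ in place of $E$ for $Z^*$.*

PROOF. At level $i$ there are at most $2^{2vi}$ pairs $(C_i,C_{i-1})$, and $\mu(C_i\triangle C_{i-1})\le3\cdot2^{-i}$. For $i\le J$ we have

$$\|U(C_i)-U(C_{i-1})\|_m\le c(2^{-i/4}+n^{-\eta/16})\le c\,2^{-2\kappa i}. \tag{4.1}$$

For $Z_n$ this is Lemma 3.1. That lemma also gives

$$\operatorname{Var}(Z(C)-Z(D))\le c\,\mu(C\triangle D)^{1/2}, \tag{4.2}$$

so for $Z$ the final bound in (4.1) holds for all $i$. For $Z^*$, Lemmas 3.1 and 3.3 bound the variance of the increment by $c(2^{-i/2}+\tau^{-1})$. Its independent summands in (3.5) are bounded by $c\tau b^{-1/2}\le c\tau^{-3}$. Bernstein's inequality then gives (4.1).

The expected maximum at level $i$ is thus at most $c\,2^{2vi/m}2^{-2\kappa i}\le c\,2^{-\kappa i}$. Summing over $i>j$ proves the claim for $Z$. For the other two processes, it remains to bound $U(C)-U(C_J)$.

Theorem 3.1 and the bound $\|Z_n\|\le\sqrt n$ give $E\sup_C|Z_n(C)-Z_n(C_J)|\le cn^{-1/4}$. Next,

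$$Z^*(C)=(b\ell)^{-1/2}\sum_t(w_t-E^*w_t)1_C(X_t),$$

where $w_t$ counts the selected blocks that cover $t$. Each $w_t$ is binomial with mean at most 2, so $E^*\max_tw_t\le c\log n$. By Theorem 3.1,

$$E^*\sup_C|Z^*(C)-Z^*(C_J)|\le cn^{-1/4}\log n.$$

Both remainders are at most $c\,2^{-\kappa J}$. □

**LEMMA 4.2.** *Let $j\le J$, $N=|\mathcal N_j|$, and let $d_j$ be the distance $d$ for processes restricted to $\mathcal N_j$. Then*

$$d_j(Z_n,Z)\le cN^3n^{-1/16},\qquad d_j(Z^*,Z)\le cN^3\ell^{-\eta/32}.$$

PROOF. We use Lindeberg's method. Given a test function $h$ and $0<s\le1$, let $h_s(x)=Eh(x+sG)$, with $G$ standard normal in $\mathbb R^N$. Then $|h-h_s|\le sN$, and the partial derivatives of $h_s$ of order at most three are bounded by $cs^{-3}$. By Gaussian interpolation, changing each covariance of a centered normal vector by at most $\epsilon$ changes the expectation of $h_s$ by at most $cN^2s^{-3}\epsilon$.

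Replace the summands in (3.5), one at a time, by normal vectors with the same covariance. The total error is at most $cN^3s^{-3}\tau^3b^{-1/2}\le cN^3s^{-3}/\tau$. Also $|\Gamma_\ell-\Gamma|\le c/\ell$ by (3.1), so $|\Gamma^*_\ell-\Gamma|\le c\ell^{-\eta/8}$ on the net. Taking $s=\ell^{-\eta/32}$ gives the second bound.

For the first, use blocks of length $p=\lfloor\sqrt n\rfloor$ separated by gaps of length $g=\lceil n^{1/4}\rceil$. The $O(n^{3/4})$ omitted observations contribute $O(n^{-1/8})$ in $L^2$ to each coordinate of $Z_n$. The contribution of one block has coordinates bounded by 1, with $L^3$ norms $O(n^{-1/4})$.

Replace these contributions by independent normal vectors with the same covariance, starting from the last. In each Taylor expansion, the derivatives are evaluated at a sum of earlier blocks and independent normal vectors. By (3.1), the terms of first and second order match up to $cN^2s^{-3}\alpha(g)$. The total error is at most

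$$cN^3s^{-3}\sqrt n\,\{\alpha(g)+n^{-3/4}\}\le cN^3s^{-3}n^{-1/4}.$$

The resulting covariance is $(1+O(n^{-1/4}))\Gamma_p=\Gamma+O(n^{-1/4})$. Take $s=n^{-1/16}$. □

**PROOF OF THEOREM 2.1.** Bounded values of $n$ are absorbed into $c$. Part (a) follows from Lemma 4.1 with $j=0$, since $\mathcal N_0$ is a single set. For (b), the two lemmas give

$$d(Z^*,Z)\le c\big(2^{-\kappa j}+2^{3vj}\ell^{-\eta/32}\big).$$

Take $j=\lfloor\eta\log_2\ell/(192v)\rfloor$ and $\gamma=\kappa\eta/(192v)$. The same choice, with $n$ in place of $\ell$, bounds $d(Z_n,Z)$.

By (4.2) and Dudley's entropy bound, $Z$ has bounded paths that are uniformly continuous for the totally bounded semimetric $\mu(C\triangle D)$. Since $\mathcal C$ is countable, the truncated modulus

$$1\wedge\tfrac12\sup_{\mu(C\triangle D)\le\epsilon}|z(C)-z(D)|$$

is an increasing limit of test functions. Convergence in $d$ therefore implies asymptotic equicontinuity as well as finite-dimensional convergence. It thus implies weak convergence [van der Vaart and Wellner (1996), Section 1.5]. The Borel–Cantelli lemma gives the almost sure assertion. □

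**PROOF OF THEOREM 2.2.** Decreasing $r$ if necessary, assume that it is nonincreasing and that $r(t)\le2^{-t}$.

(a) Choose $k_j$ such that $k_j/n_j\to1$, where $n_j=k_1+\dots+k_j$. Concatenate the points of independent $(k_j,\delta_j)$-designs with $\delta_j\le\min\{r(k_j),1/j\}$. At most one design has points on both sides of a gap of length $t$, and for that design $k_j>t$. Hence $\alpha(t)\le r(t)$ by (3.2). For the pair $(C,D)$ of the $j$th design,

$$n_j^{-1/2}\{Z_{n_j}(C)-Z_{n_j}(D)\}\ge\frac{k_j(1-\delta_j)-2(n_j-k_j)}{n_j}\to1.$$

(b) Concatenation with a random starting point would not be enough here. A point $Y_i$ may reveal its index $i$, and then the past predicts the future. We instead interleave many copies of a design so that the observed indices are independent.

Put $k=\lceil2\sqrt n\rceil$ and $q=\lceil2\log_2n\rceil$. Take a $(k,\delta)$-design with

$$\delta\le\min\{n^{-2},\,r(kn)/(kq)\}.$$

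*Construction.* Let $\omega_t=(L_t,M_t)$ be i.i.d., with independent components, where $L_t$ is uniform on $\{1,\dots,k\}$ and $M_t$ is Bernoulli with mean $1/k$. At each position $1,\dots,k$ stands a queue of $q$ tokens. Each token carries an independent copy of the design. At time $t$, do the following.

1. Select the front token at position $L_t$. If it was last read at this same position, or was last read more than $n$ steps ago, give it a new independent copy.
2. Read the token: let $X_t$ be the point with index $L_t$ in its copy. Move the token to the back of its queue.
3. If $M_t=1$, shift: discard the queue at position $k$, advance the others by one position, and put a queue of new tokens at position 1.

Each copy is read at strictly increasing indices, and all its readings lie within a time span of $kn$.

*Stationarity and mixing.* For $s<t$, whether the same copy is read at times $s$ and $t$ depends only on $\omega_s,\dots,\omega_t$. Indeed, the token read at time $s$ goes to the back of queue $L_s$, and these variables determine its later moves and replacements. Thus, given $\omega$, the law of the observations in any time interval depends only on the $\omega_t$ in that interval, by a rule that is invariant under time shifts. So $\{X_t\}$ is stationary, with marginal law $\mu=k^{-1}\sum_i\mu_i$.

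Let $G\in\sigma(X_i,\,i\le s)$ and $H\in\sigma(X_i,\,i\ge s+t)$. By the same observation, $P(G\mid\omega)$ and $P(H\mid\omega)$ are independent. Given $\omega$, at most $kq$ copies are read on both sides of the gap. In each, the earlier readings have the smaller indices. Condition (i) and (3.2) give

$$|P(G\cap H\mid\omega)-P(G\mid\omega)P(H\mid\omega)|\le kq\delta.$$

The left side is zero if $t>kn$. Taking expectations shows that $\alpha\le r$.

*One copy is read often.* Follow the queue initially at position 1. The number of shifts up to time $n$ is binomial with mean $n/k\le k/4$. So, with probability tending to one, this queue is not discarded by time $n$. While present, it is read at each step independently with probability $1/k$. With probability tending to one, it is therefore read at least $\sqrt n/3$ times.

Up to time $n$, one of its tokens receives a new copy only if the queue is read $q+1$ times with no shift in between. After a reading, the chance that the next reading precedes the next shift is at most $\frac12$. Such a replacement thus has probability at most $n2^{-q}\le1/n$.

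Consequently, with probability tending to one, the original copy on the front token of this queue is read at least $\sqrt n/(3q)$ times. Let $(C,D)$ be its pair. All these readings lie in $C\setminus D$. Given $\omega$, readings of other copies are independent of $(C,D)$. By (iii), they all avoid $C\triangle D$, except with probability $n\delta$. Since also $\mu(C\triangle D)\le\delta$,

$$Z_n(C)-Z_n(D)\ge\frac1{3q}-\sqrt n\,\delta\ge\frac1{4q} \tag{4.3}$$

with probability $1-o(1)$, uniformly in the design.

*The bootstrap.* Let $\mathcal P$ be the finite set of pairs used by the design. For a sample $x=(x_1,\dots,x_n)$, define the test function

$$h_x(z)=1\wedge\tfrac12\max\big\{|z(C)-z(D)|:(C,D)\in\mathcal P,\ x_t\notin C\triangle D\text{ for all }t\big\}, \tag{4.4}$$

with $\max\emptyset=0$. The bootstrap process built from $x$ satisfies $h_x(Z^*_{n,\ell})=0$ identically. Now let $x$ be an independent copy of the sample defining $Z_n$. It avoids the set $C\triangle D$ in (4.3), except with probability $n\delta$. Hence

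$$E\,d(Z^*_{n,\ell},Z_n)\ge Eh_x(Z_n)\ge\frac{1-o(1)}{8q}.$$

Since $8q/\log n\to16/\log2<24$, the first bound follows.

*The Gaussian approximation.* Suppose first that $\mathcal C$ is a VC class. Let $h$ be as in (4.4), with the maximum over all of $\mathcal P$. Then $Eh(Z_n)\ge(1-o(1))/(8q)$. By (4.2), the polynomial covering numbers and Dudley's entropy bound, $Eh(Z)\to0$ as $\delta\to0$, uniformly over $\mathcal M(r)$. Choosing $\delta$ small enough proves the second bound.

If $\mathcal C$ is not a VC class, take i.i.d. uniform observations on a shattered set $S$. Then $\|Z_n\|\le\sqrt n$. But $\|Z\|$ is half the sum of the absolute masses that the Brownian bridge gives to the points of $S$, and this tends to infinity in probability as $|S|\to\infty$. So the supremum of $d(Z_n,Z)$ is 1. □

**PROOF OF COROLLARY 2.1.** Theorem 2.1 with $\eta=\frac12$ shows that (a) implies (f), which implies (d) and (e). Clearly (b) implies (c). By Theorem 2.2, each of (c), (d) and (e) implies (a).

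It remains to derive (b) from (a). Fix $M$, and choose $g$ with $\alpha(g)\le M^{-a}$. Any $M$ observations spaced $g$ apart, continued by constants, have mixing coefficients at most $t^{-a}$. Partition $\{1,\dots,n\}$ into such progressions and fewer than $Mg$ other indices. Theorem 2.1(a) gives

$$n^{-1/2}E\|Z_n\|\le cM^{-1/2}+Mg/n.$$

Let $n\to\infty$ and then $M\to\infty$. □

**PROOF OF THEOREM 2.3.** (a) After adding a constant coordinate, it suffices to treat the sets $\{x:\langle w,x\rangle\ge0\}$. Suppose that there is a $(k,\delta)$-design with $\delta\le\frac14$, and let $\mu=k^{-1}\sum\mu_i$. Give the hyperplane $\{w:\langle w,x\rangle=0\}$ the weight $\mu(\{x\})$.

By the cutting theorem [Chazelle and Friedman (1990), Matoušek (1991)], parameter space is covered by a number of possibly unbounded simplices, bounded in terms of $\nu$, whose interiors each meet hyperplanes of total weight at most $\frac18$. Passing to relatively open faces gives at most $N=N(\nu)$ cells. On each cell the sign of $\langle w,x\rangle$ is constant, except for $x$ in a set of measure at most $\frac18$. [For related uniform brackets, see Dutta, Ghosh and Moran (2022).]

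By (iii), the differences $C\setminus D$ of the design that come from a given pair of cells all lie in one set $G$ with $\mu(G)\le\delta+\frac14\le\frac12$. By (i) and the inequality of the means,

$$P[Y_1,\dots,Y_k\in G]\le\prod_i\mu_i(G)+k\delta\le2^{-k}+k\delta.$$

Thus $1\le N^2(2^{-k}+k\delta)$, which is false for large $k$ and small $\delta$.

(b) The first step is a finite form of a familiar property of indiscernible sequences [Shelah (1978)]. Suppose that there is no chain of length $m$. Given $y_1,\dots,y_k$, color each subsequence of length $2m$ by two bits. The first records whether some set of the class contains exactly its first $m$ terms, and the second whether some set contains exactly its last $m$. For large $k$, Ramsey's theorem gives a homogeneous subsequence $z_1,\dots,z_{8m+2}$.

If its first bit were 1, the windows $z_{j+1},\dots,z_{j+2m}$, $0\le j\le m$, would give a chain on $z_{m+1},\dots,z_{2m}$. So that bit is 0, and by reversal so is the second. Any binary word with at least $2m$ ones and $2m$ zeros contains $1^m0^m$ or $0^m1^m$ as a subsequence. Hence every set of the class contains fewer than $2m$, or misses fewer than $2m$, of the terms $z_i$. It therefore contains a majority of the first $4m+1$ terms exactly when it contains a majority of the last $4m+1$.

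Now take a $(k,\delta)$-design and order its pairs. For a set $S$ of $4m+1$ indices, let $R_S$ be the first pair $(C,D)$ such that $C$ contains a majority of $(Y_i)_{i\in S}$ and $D$ does not. Such a pair exists by (ii). Each value of $R_S$ has probability at most $k\delta$, because it forces some $Y_i$ into $C\setminus D$.

Let $S$ lie to the left of $S'$, and attach independent random signs $\epsilon(\cdot)$ to the pairs. Applying (3.1) given the signs, we get

$$P[R_S=R_{S'}]=E[\epsilon(R_S)\epsilon(R_{S'})]\le\sum_RP[R_S=R]\,P[R_{S'}=R]+4\delta\le(k+4)\delta.$$

By the first step, $R_S=R_{S'}$ always holds for some such $S,S'$. So $1\le4^k(k+4)\delta$, which is false for small $\delta$.

(c) The claims for subclasses, complements and preimages follow from the definition. For intersections we may assume that both classes are countable, since infinite dimension is witnessed by countably many sets.

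Let $\alpha(t)\le2^{-t}$, and apply Theorem 3.1 to both classes. With probability tending to one, every $C\cap D$ differs from an intersection of two net sets in $O(n^{1/4})$ observations and by $O(1/n)$ in $\mu$-measure. There are polynomially many such intersections. By Lemma 3.1 with a high enough moment, the maximum of $n^{-1/2}|Z_n|$ over them tends to zero in probability. So the class of intersections obeys the uniform law, and Theorem 2.2(a) shows that its dimension is finite.

Finally, a polynomial inequality of bounded degree defines the preimage of a half-space under the map that lists the monomials.

(d) Let $\mathcal T$ consist of the empty set and the vertex sets of finite paths in the tree with countably infinite degrees. Root the tree. Assign closed intervals $[l(x),u(x)]$ to the vertices so that the children of a vertex receive disjoint subintervals of its interior. The ancestors of $y$, including $y$, form the set

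$$\{x:l(x)\le l(y),\ u(x)\ge u(y)\},$$

which is the preimage of a quadrant. Every path is the union of two such sets, less a third, possibly empty. Thus $\operatorname{sd}(\mathcal T)<\infty$ by (a) and (c).

By Lubotzky, Phillips and Sarnak (1988), for each prime $p\equiv1\pmod4$ there are finite $(p+1)$-regular graphs of arbitrarily large girth in which every adjacency eigenvalue but the largest has modulus at most $2\sqrt p$. For each $k\ge3$, take such a graph $G_k$ with degree at least $k^2$ and girth above $mk$. On the disjoint union of these graphs, let $\mathcal E_m$ consist of the empty set and, for each $k$, the vertex sets of the paths in $G_k$ with at most $k$ vertices.

Let $Y_1,\dots,Y_k$ be the stationary random walk on $G_k$. By the Markov property and the eigenvalue bound, the coefficients in (i) are at most $2/k$. The walk backtracks with probability at most $1/k$. Conditioning on no backtracking raises the coefficients by at most $3/k$ and at most doubles the marginal probabilities. The walk is then a path $C$, and $\mu_i(C)\le2/k$. With $D=\emptyset$ this is a $(k,5/k)$-design. Initial segments of designs are designs, so $\operatorname{sd}(\mathcal E_m)=\infty$.

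By the choice of girth, any $m$ of these paths form a forest, which embeds in the tree. This gives the required injection. Paths in a tree cannot shatter three points, since among three points on a path one lies between the others. As $m\ge8$, neither can $\mathcal E_m$. □

**REMARK 4.1.** Theorem 2.1 covers classes that satisfy no distribution-free bracketing bound. Consider the lines in a disjoint union of projective planes of orders $q_j$. They have no chain of length 3, so their splitting dimension is finite. Spread mass $2^{-j}$ uniformly on the $j$th plane. Any $q_j+1$ of its lines cover more than half of it, so at least $q_j$ brackets of $L^1$ size $2^{-j-2}$ are needed when $q_j$ is large. These numbers can grow arbitrarily fast.

**REMARK 4.2.** In the stationary case of Theorem 2.1, the delta method gives consistency in probability of the blockwise bootstrap for compactly differentiable functionals on $\ell^\infty(\mathcal C)$; see Gill (1989) and van der Vaart and Wellner (1996), Section 3.9.

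**REMARK 4.3.** Two quantitative questions remain. First, the exponent $a$ in (3.4) is large, and we do not know whether it can be chosen independently of the class. For half-lines, much weaker mixing conditions are known.

Second, Theorem 2.2(b) is a worst-case bound, in which the sequence depends on $n$, and we do not know whether $1/\log n$ can always be replaced by a constant. It can for $\mathcal E_m$ under any geometric rate $r(t)=\theta^t$. The stationary walk on $G_k$ has $\alpha(t)\le(2/k)^t$, and its first $n$ steps form a path with probability tending to one as $k\to\infty$. The test function (4.4) then shows that the worst error of the bootstrap equals 1 for every $n\ge5$.
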